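\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{lmodern}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{Classification from Markov data when only past guesses are remembered}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An on-line classifier in a hidden Markov model infers the present class from the present observation and a memory of length $l$. Christensen, Irle and Willert fill this memory with the $l$ preceding observations. We ask what happens if it holds the classifier's own $l$ preceding guesses, and we answer this for chains which change class with a small probability of order $\eps$.

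For two classes with largest likelihood ratio $\Lambda$ and small $\eps$, the minimal risk is $\Lambda^{-2^{l-2}(1+O(1/l))}$, which is doubly exponential in $l$. For any number of classes and unlimited memory, we express the minimal risk through a testing problem with a single observation. The expression is correct up to constants, and asymptotically exact for unbounded likelihood ratios. For finite alphabets and for normal classes with a common covariance it is $\eps^{1/2+o(1)}$, whereas past observations give $\eps^{1+o(1)}$. In these models guesses are the better memory from a fixed length up to about $\log(1/\eps)/(2\mathcal C)$, where $\mathcal C$ is the Chernoff information, and observations are the better memory beyond that length.
\end{abstract}

\section{Introduction}

The task of pattern recognition is to infer a class $Y$, taken from a finite set $M=\{0,\dots,k-1\}$ with $k\ge2$, from an observation $X$. When patterns arrive one after another their classes are often dependent, and a classifier can profit from the past. A standard description of this is the hidden Markov model. The classes $Y_t$ form a stationary Markov chain with transition probabilities $p_{ij}$ and stationary distribution $\pi$. Given the classes, the observations $X_t$ are independent, and $X_t$ has density $f_{Y_t}$ with respect to a $\sigma$-finite measure.

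Christensen, Irle and Willert \cite{CIW} study rules which use the $l$ preceding observations. The Bayes risk of such rules is
\[
R_l=E\min_y P(Y_0\ne y\mid X_0,X_{-1},\dots,X_{-l}).
\]
They prove that, for positive transition probabilities and densities, $R_l$ converges exponentially fast to a limit $R^*$. They distinguish their problem from time series prediction by noting that an on-line classifier does not know the preceding classes and has only guesses of them. The guesses play no further part in their paper. So we ask: how well can one classify from the present observation and the $l$ preceding \emph{guesses}, and which of the two memories is the better one?

A \emph{rule with $l$ guesses} consists of an initial word in $M^l$ and a stochastic kernel $\delta$, the same at all times. The guess $A_t\in M$ is drawn, with independent randomization, from
\[
\delta(\,\cdot\mid X_t,A_{t-1},\dots,A_{t-l}).
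\]
The risk of the rule is $\limsup_N N^{-1}\sum_{t=1}^N P(A_t\ne Y_t)$, and $G_l$ denotes the infimum of these risks. For $G_\infty$ we let the kernel depend on $t$ and on all earlier guesses. Thus $G_0\ge G_1\ge\dots\ge G_\infty$. A guess now serves two purposes. It is the answer at time $t$, and it is the only record of $X_t$ that is passed on. Hence it may pay to give an answer that is probably wrong.

We consider persistent classes,
\[
p_{ij}=\eps g_{ij}\quad (i\ne j),
\]
with fixed $g_{ij}>0$ and small $\eps>0$. Then $\pi$ does not depend on $\eps$. In this setting the value of past observations is well understood. For fixed $l$ and $\eps\to0$, $R_l$ tends to the error of a test with $l+1$ independent observations, which is exponential in $l$ \cite{Chernoff}. Khasminskii and Zeitouni \cite{KZ} showed under moment conditions that $R^*$ is asymptotic to a constant times $\eps\log(1/\eps)$. A recent study of window averages is \cite{PN}.

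The work closest to our question concerns a class that never changes. Hellman and Cover \cite{HC} proved that, for two equally likely classes, the infimum of the errors of time-invariant randomized automata with $m$ states is
\begin{equation}\label{eq:HC}
\bigl(1+\gamma^{(m-1)/2}\bigr)^{-1},\qquad \gamma=\esssup(f_1/f_0)\cdot\esssup(f_0/f_1).
\end{equation}
Deterministic automata are treated in \cite{BOS}. These automata may move freely between their states, whereas our memory is a shift register whose entries are scored as answers. Rules which vary with time can learn a constant class with bounded memory \cite{Cover}, and even from two preceding guesses \cite{DOT}. For a constant class, \cite{PRSS} determines how fast the error can decrease when Bayesian agents see all earlier guesses and some agents reveal their observations. Learning from the actions of others when the state changes is studied in \cite{MOS,LPV}, with the emphasis on equilibrium behaviour. We know of no earlier determination of the size of $G_l$ for large $l$, or of $G_\infty$.

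In Section \ref{sec:short} we find the exact leading exponent of $G_l$ for two classes. It differs from the one suggested by \eqref{eq:HC}: only half of the $2^l$ states count, and $\gamma$ is replaced by the larger of its two factors. For $k$ classes we find the order of the exponent. In Section \ref{sec:long} we determine $G_\infty$, show that of the order of $\log\log(1/\eps)$ guesses suffice to reach it, and compare $G_l$ with $R_l$. The technical proofs for Section \ref{sec:short} are collected in Section \ref{sec:proofs}. Two constants are not determined here: the one in the exponent for $k\ge3$, and the one in front of $\sqrt\eps$ when some likelihood ratio is bounded.

\section{Doubly Exponential Decay}\label{sec:short}

The following assumption is in force throughout the paper.

\medskip
$(A)$ The densities $f_y$ are positive and define distinct distributions, and $|\log(f_j/f_i)|^3$ is integrable under $f_j$ for all $i,j$.
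\medskip

We write $E_y$ and $P_y$ for expectation and probability under the density $f_y$. A \emph{test} is a measurable function of one observation with values in $[0,1]$. The letters $c,C$ denote positive constants which may depend on the densities and on the $g_{ij}$, but not on $l$, $\eps$ or the rule.

\begin{remark}\label{rem:graph}
(i) Let $B_m$ be the de Bruijn graph with vertex set $M^m$. Its edges are the words of length $m+1$, each leading from its first $m$ letters to its last $m$ letters. The memory
\[
S_t=(A_{t-l+1},\dots,A_t)
\]
is an edge of $B_{l-1}$, and making a guess means choosing the next edge of a walk. A \emph{trail} is a walk without repeated edges. The process $(Y_t,S_t)$ is a finite Markov chain, so the risk of a rule is $P(A_t\ne Y_t)$ under a stationary distribution of this chain.

(ii) For $k=2$ put
\[
\Lambda=\esssup\max\{f_0/f_1,\ f_1/f_0\}\in(1,\infty],
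\]
and let $Z_l=O(2^l/l)$ be the number of binary words of length $l$ up to rotation. By a theorem of Mykkeltveit \cite{Myk}, some set of $Z_l$ edges of $B_{l-1}$ meets every directed cycle, including the loops.
\end{remark}

Our lower bound rests on the next theorem, which limits the evidence that a word of guesses can carry. It is proved in Section \ref{sec:proofs}, as are the two lemmas which follow it.

\begin{theorem}\label{thm:spread}
Let $k=2$, $\Lambda<\infty$, $l\ge2$ and $p_{01}+p_{10}\le1$. Take any rule with $l$ guesses and any stationary distribution of $(Y_t,S_t)$. Let $r_+$ and $r_-$ be the largest and the smallest value of
\[
r(w)=\frac{P(S_t=w\mid Y_t=1)}{P(S_t=w\mid Y_t=0)}
\]
over the words $w$ of positive probability. Then
\[
r_+/r_-\le\Lambda^{2^{l-1}+15(Z_l+2)}.
\]
\end{theorem}

For upper bounds we first study a rule while the class is constant. Consider a finite automaton which draws $A_t$ from $X_t$ and its state $S_{t-1}$, and whose next state is a function of $S_{t-1}$ and $A_t$. Suppose that for i.i.d.\ observations with density $f_y$ some state $o_y$ can be reached from every state. For such observations let $H_y(s)$ be the mean time to reach $o_y$ from $s$. Let $e_y$ be the stationary probability of a guess other than $y$, and $\bar e_y$ that of a state other than $o_y$. Put $H=\max\{1,\max_{y,s}H_y(s)\}$.

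\begin{lemma}\label{lem:slow}
In the hidden Markov model the risk of this automaton is at most $\sum_y\pi_ye_y+C\eps H$. It is also at most
\[
\sum_y\pi_ye_y+\sum_{i\ne j}\pi_ip_{ij}H_j(o_i)+C\eps H\bigl(\eps H+\max_y\bar e_y\bigr).
\]
\end{lemma}

\begin{lemma}\label{lem:ramps}
Let $l\ge4$. The graph $B_{l-1}$ contains a closed trail, the \emph{track}, and for each class $j$ a trail of $n_j$ edges whose last edge is the loop $j^l$, the \emph{ramp} of $j$. These $k+1$ trails are edge-disjoint, and the ramps start at distinct vertices of the track. Moreover:

(i) If $k\ge3$, then $n_j=k^{l-2}$ and the track visits every vertex.

(ii) If $k=2$, then $n_0=2^{l-1}-1$ and $n_1=1$. The track visits every vertex except $0^{l-1}$, and the edge $0^{l-1}1$ lies on no ramp.
\end{lemma}

We now define a rule on these trails. Give each vertex of the track an outgoing track edge as its \emph{default edge}. For $k=2$, the default edge of $0^{l-1}$ is $0^{l-1}1$. For each $j$ choose a track edge which ends where ramp $j$ starts, and call it the \emph{gate} of $j$. Fix tests $\varphi_j\le1/2$ with $q_{yj}=E_y\varphi_j>0$, and numbers $0<\kappa_j\le1/2$.
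\begin{itemize}
\item From the gate of $j$, or from an edge of ramp $j$ other than the last, go to the next edge of ramp $j$ with probability $\varphi_j(X_t)$.
\item From the loop $j^l$, repeat the loop with probability $1-\kappa_j$.
\item In all other cases, go from a track edge to the next track edge, and from any other edge to the default edge of its endpoint.
\end{itemize}
The rule starts on the track. Reaching $j^l$ requires $n_j$ successes in a row, and the rule then stays there for a long time. The use of rarely left states comes from \cite{HC}, and runs of successes are used in \cite{BOS}. Lemma \ref{lem:ramps} fits runs of length proportional to $k^l$ into the shift register.

\begin{corollary}\label{cor:ramp}
With $w_{yj}=q_{yj}^{n_j}/\kappa_j$,
\[
G_l\le 2^k\max_y\frac{k^l+\sum_{j\ne y}w_{yj}}{w_{yy}}
+\frac{C\eps k^l}{\min_j\kappa_j\cdot\min_yq_{yy}^{n_y}} .
\]
\end{corollary}

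\begin{proof}
Let the observations be i.i.d.\ with density $f_y$. Consider the stationary distribution on the edges used by the rule, and let $m$ be the largest mass of a track edge. Each of the $k$ gates is passed with probability at least $1/2$, so every track edge has mass at least $2^{-k}m$.

For $i<n_j$, the mass of the $i$th edge of ramp $j$ is $q_{yj}^i$ times the mass of its gate. For the loop $j^l$ the factor is $w_{yj}$. If $k=2$, the edge $0^{l-1}1$ has the same mass as the ramp edge $10^{l-1}$. Thus every edge which is not a loop has mass at most $m$. The last letter of $y^l$ is correct, so $e_y$ is at most the first term of the assertion.

From any state there is a path to $y^l$ with at most $2k^l$ steps and probability at least $2^{-k}\min_j\kappa_j\cdot q_{yy}^{n_y}$: go to the track, follow it to the gate of $y$, and climb the ramp. This bounds $H$, and Lemma \ref{lem:slow} applies with $o_y=y^l$.
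\end{proof}

This leads to the main result of the section.

\begin{theorem}\label{thm:two}
Let $k=2$, $\Lambda<\infty$ and $l\ge4$. Whenever $p_{01}+p_{10}\le1$,
\[
G_l\ge\tfrac12\min\{\pi_0,\pi_1\}\,\Lambda^{-2^{l-2}-8Z_l-15}.
\]
On the other hand,
\[
\limsup_{\eps\to0}G_l\le16\,\Lambda^{1/2-2^{l-2}}.
\]
Hence the lower and upper limits of $G_l$ as $\eps\to0$ are both $\Lambda^{-2^{l-2}(1+O(1/l))}$.
\end{theorem}

\begin{proof}
Let $a_y=P(A_t\ne y\mid Y_t=y)$. Since $A_t$ is a function of $S_t$, we have $1-a_1\le r_+a_0$ and $a_1\ge r_-(1-a_0)$. So either some $a_y$ exceeds $1/2$, or $a_0a_1\ge r_-/(4r_+)$. In both cases $\max_ya_y\ge\frac12(r_-/r_+)^{1/2}$, and Theorem \ref{thm:spread} gives the lower bound.

For the upper bound name the classes so that $\Lambda=\esssup f_0/f_1$. Let $1<\lambda<\Lambda$ and $n=2^{l-1}-1$. Take $\varphi_0=\frac12\mathbf 1\{f_0\ge\lambda f_1\}$ and $\varphi_1=\frac12$, so that $q_{00}\ge\lambda q_{10}>0$. Put
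\[
W=2^l\lambda^n,\qquad \kappa_1=1/W,\qquad \kappa_0=(q_{00}q_{10})^{n/2}/W.
\]
Then $w_{00}\ge W\lambda^{n/2}$, $w_{10}\le W\lambda^{-n/2}$ and $w_{01}=w_{11}=W/2$. Corollary \ref{cor:ramp} yields
\begin{equation}\label{eq:two}
G_l\le16\lambda^{-n/2}+\eps\exp(C_\lambda2^l).
\end{equation}
Let $\eps\to0$ and then $\lambda\to\Lambda$.
\end{proof}

\begin{remark}
Suppose that the two factors of $\gamma$ are equal, as for a binary symmetric channel. By \eqref{eq:HC}, an unrestricted memory of $b$ bits gives the error $(1+\Lambda^{2^b-1})^{-1}$. To leading order in the exponent, $l$ past guesses are therefore worth exactly $l-2$ bits.
\end{remark}

\begin{theorem}\label{thm:many}
Let $k\ge2$. There is an $l_0$ such that, for all small $\eps$ and all $l\ge l_0$,
\[
G_l\le\exp\bigl(-c\min\{k^l,\log(1/\eps)\}\bigr).
\]
If $f_i/f_j$ is bounded away from $0$ and $\infty$ for some $i\ne j$, then also
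\[
G_l\ge\exp\bigl(-C\min\{k^l,\log(1/\eps)\}\bigr).
\]
\end{theorem}

\begin{proof}
We first show that $G_l\le\exp(-ck^l)+\eps\exp(Ck^l)$ for large $l$. For $k=2$ this follows from \eqref{eq:two}, which did not use $\Lambda<\infty$. For $k\ge3$ let $\xi$ be the vector of the indicators of the sets $\{f_i>f_j\}$. The means $m_y=E_y\xi$ are distinct. For small $a>0$ the functions
\[
\varphi_j=\tfrac14+a\bigl(2\langle\xi,m_j\rangle-\|m_j\|^2\bigr)
\]
take values in $[\frac18,\frac12]$, and $q_{yy}-q_{yj}=a\|m_y-m_j\|^2>0$ for $j\ne y$. Now use Corollary \ref{cor:ramp} with $\kappa_j=16^{-n_j}$. The first assertion follows by applying this bound to the largest $l'\le l$ with $2Ck^{l'}\le\log(1/\eps)$, since $G_l\le G_{l'}$.

For the second assertion, Theorem \ref{thm:long} below gives $G_l\ge c\eps$. It remains to prove $G_l\ge\exp(-Ck^l)$. Let $Q_y$ be the transition matrix of the memory under $f_y$, and define row vectors by
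\[
a_y(w)=P(Y_t=y,S_{t-1}=w),\qquad b_y=a_yQ_y.
\]
By stationarity $a_y=\sum_zp_{zy}b_z$. Put $\eta=2\max_y(1-p_{yy})$. Then $a_y=(1-\eta)b_y+d_y$, where $c\eps\sum_zb_z\le d_y\le C\eps\sum_zb_z$. Hence
\[
b_y=d_y\bigl(I-(1-\eta)Q_y\bigr)^{-1}Q_y .
\]
By the all minors matrix tree theorem \cite{Chaiken}, each entry of the inverse is a quotient of two polynomials in the off-diagonal entries of $Q_y$, with nonnegative coefficients and degree at most $k^l$. Corresponding entries of $Q_i$ and $Q_j$ differ by a bounded factor, and so do those of $d_i$ and $d_j$. Thus $b_i\le\exp(Ck^l)b_j$, and
\[
\pi_i\le P(Y_t=i,A_t\ne i)+\exp(Ck^l)\,P(Y_t=j,A_t=i).\qedhere
\]
\end{proof}

\section{Classification With Long Memory}\label{sec:long}

Suppose that the earlier guesses point clearly to the class $i$. A change of class can be recorded only by guessing something else. If this is done with probability $\varphi(X_t)$, then errors occur at rate $E_i\varphi$ while the class is $i$, and a change to $j$ goes unrecorded for about $1/E_j\varphi$ steps. This resembles the balance between inspection cost and delay in checking problems \cite{BHP}. It suggests the quantity
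\[
\Psi=\sum_i\pi_i\psi_i,\qquad
\psi_i=\inf_{\varphi}\Bigl\{E_i\varphi+\sum_{j\ne i}\frac{p_{ij}}{E_j\varphi}\Bigr\},
\]
where $\varphi$ ranges over all tests. The result takes its exact form under the following condition.

\medskip
$(U)$ For all $i\ne j$ the ratio $f_j/f_i$ is essentially unbounded.

\begin{remark}\label{rem:psi}
(i) The constant test $\sqrt\eps$ gives $\psi_i\le C\sqrt\eps$. If $f_j/f_i$ is bounded for some $j\ne i$, then $E_j\varphi\le CE_i\varphi$, and so $\Psi\ge c\sqrt\eps$.

(ii) If $E_i(f_j/f_i)^r<\infty$ with $r>1$, then $E_j\varphi\le C_r(E_i\varphi)^{1-1/r}$ by H\"older's inequality. Hence $\Psi\ge c_r\eps^{r/(2r-1)}$. If all moments are finite, $\Psi=\eps^{1/2+o(1)}$.

(iii) If $E_i\varphi\le\sqrt\eps$, then by $(A)$
\[
E_j\varphi\le\eps^{1/4}+P_j(f_j/f_i>\eps^{-1/4})\le C/\log^3(1/\eps).
\]
So $\Psi\ge c\eps\log^3(1/\eps)$ for small $\eps$.

(iv) Under $(U)$ there is, for each $i$ and $K$, a test $\chi$ with $E_j\chi\ge KE_i\chi>0$ for all $j\ne i$. Indeed, take a small multiple of $\sum_{j\ne i}\mathbf 1_{D_j}/P_i(D_j)$, where $D_j=\{f_j\ge kKf_i\}$. Scaling it so that $E_i\chi=\sqrt{\eps/K}$ gives $\psi_i\le C\sqrt{\eps/K}$ for small $\eps$. Thus $\Psi=o(\sqrt\eps)$.
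\end{remark}

We describe a procedure which attains $\Psi$. Choose tests $\varphi_i$ which attain $\psi_i$ up to a factor $1+\eps$. For $i\ne j$ choose a test $\tau_{ij}$ with $E_i\tau_{ij}<\frac12<E_j\tau_{ij}$; an affine function of $\mathbf 1\{f_j>f_i\}$ will do. Let $\theta\in(0,1)$ be an upper bound for all the numbers
\[
\frac{E_i\tau_{ij}}{1-E_i\tau_{ij}},\qquad \frac{1-E_j\tau_{ij}}{E_j\tau_{ij}},
\]
and put $n=\lceil\log\eps/\log\theta\rceil$. Further tests $\chi_i$ and integers $b\ge1$, $T\ge7$ will be chosen independently of $\eps$. The \emph{alarm} for class $i$ is the guess $1$ if $i=0$, and the guess $0$ otherwise. The procedure has three modes.

\medskip
\emph{Watching $i$.} This is a single state $o_i$. With probability $\varphi_i(X_t)$ give the alarm and start checking $i$. Otherwise guess $i$.

\smallskip
\emph{Checking $i$.} With probability $\chi_i(X_t)$ give a second alarm and start a tournament with champion $i$. Otherwise guess $i$. After $T$ guesses $i$, return to $o_i$.

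\smallskip
\emph{Tournament.} The classes $0,\dots,k-1$ challenge the current champion in turn; a class is skipped if it is the champion. A match between the champion $i$ and the challenger $j$ uses a counter $m$, initially $b$, and consists of \emph{rounds}. In a round the following guesses are made:
\begin{itemize}
\item the marker $000111$;
\item the binary digits of $i$, $j$ and $m$, each written as $01$ or $10$, where $i$ and $j$ take $\lceil\log_2k\rceil$ digits each and $m$ has no leading zeros;
\item the terminator $11$;
\item one \emph{vote}, which is $1$ with probability $\tau_{ij}(X_t)$ and $0$ otherwise.
\end{itemize}
The counter goes up by one on the vote $1$ and down by one on the vote $0$. The match ends when it reaches $0$ or $n$, and in the second case $j$ becomes champion. After the last match the procedure watches the champion.
\medskip

The procedure starts in $o_0$. Its next state is always determined by its present state and guess. The next lemma shows that it needs only a short memory.

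\begin{lemma}\label{lem:window}
For small $\eps$ the procedure is a rule with $l$ guesses whenever $l\ge5\log_2\log(1/\eps)$.
\end{lemma}

\begin{proof}
Take $0^l$ as the initial word. Call a guess \emph{quiet} if it is made while watching or checking and is not an alarm. We exhibit two kinds of words which determine the state at their end.

First, $000111$ occurs only as a marker. To see this, consider the last zero of an occurrence. A quiet zero is followed by at most two ones. A second alarm is followed by a zero. A first alarm, a vote and a zero among the coded digits are each preceded by at most one zero. So this zero is the third zero of a marker. It follows that a complete round can be recognized, and it determines the state.

Second, a run of equal guesses without a quiet guess has length at most $6$. The longest are made of a vote, two alarms and $000$, or of a coded letter, $11$, a vote and two alarms. Once a run contains a quiet guess, all its later guesses are quiet. So a run of $T$ guesses $i$ ends with a quiet guess. The state after it is $o_i$, because a check of $i$ starts after a guess other than $i$ and lasts $T$ steps.

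A round has at most $r=2\log_2n+O(1)$ guesses. A stretch of watching and checking without a run of length $T$ has at most $2T$ guesses. Hence any $2r+2T$ consecutive guesses contain a complete round or such a run, and so determine the present state.
\end{proof}

\begin{theorem}\label{thm:long}
For small $\eps$ and all $l$ with $5\log_2\log(1/\eps)\le l\le\infty$,
\[
c\Psi\le G_l\le C\Psi .
\]
Under $(U)$ we have $G_l/\Psi\to1$ as $\eps\to0$, uniformly in these $l$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $0<\zeta\le1/8$ and choose $b$ with $\theta^b\le\zeta$. Let the observations be i.i.d.\ with density $f_y$, so that the counter is a simple random walk. If $y$ is the challenger, it wins with probability at least $1-\theta^b$. If $y$ is the champion, it loses with probability at most $\theta^{n-b}$, and the counter visits $m$ at most $C\theta^{(m-b)^+}$ times on average. A round at $m$ takes $O(\log(m+1))$ steps. So the matches of a tournament in which $y$ is the champion have a mean total duration of at most $C_b-2$, for a constant $C_b$ depending on $b$.

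Under $(U)$, Remark \ref{rem:psi}(iv) allows us to choose $T$ and the $\chi_i$ with
\[
TE_i\chi_i\le\zeta/C_b,\qquad (1-E_j\chi_i)^T\le\zeta\quad(j\ne i).
\]
Without $(U)$ take $\chi_i=1$ and $T=7$, so that the second inequality still holds.

Whatever its drift and starting point, the counter reaches $0$ or $n$ within $n^2$ rounds on average. So from any state a watching state is reached in mean time $O(n^2\log n)$. This is $o(\Psi/\eps)$ by Remark \ref{rem:psi}(iii). From $o_i$ with $i\ne y$, the first alarm comes after a mean time $1/E_y\varphi_i\le C\Psi/\eps$. For small $\eps$ the next watching state is $o_y$ with probability at least $1-3\zeta$. Hence
\[
H_y(o_i)\le\frac1{E_y\varphi_i}+o(\Psi/\eps)+3\zeta H,\qquad
H\le\max_{i,y}H_y(o_i)+o(\Psi/\eps).
\]
In particular $H\le C\Psi/\eps$ for small $\eps$, with $C$ independent of $\zeta$.

Now start in $o_y$. Since $\theta^{n-b}H\to0$, the mean number of steps from a second alarm, inclusive, to the return to $o_y$ is at most $C_b$. Counting over one return cycle, we get
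\[
e_y\le E_y\varphi_y\,(1+C_bTE_y\chi_y),\qquad \bar e_y\le E_y\varphi_y\,(T+C_b)\to0 .
\]
By Lemmas \ref{lem:slow} and \ref{lem:window}, $G_l\le C\Psi$ in general, and $G_l\le(1+C\zeta+o(1))\Psi$ under $(U)$. Finally let $\zeta\to0$.

\emph{Lower bound.} Take any rule with unlimited memory. Put $N=\lceil\eps^{-3/4}\rceil$ and $D=\lfloor\eps^{-1/2}\rfloor$, and cut time into blocks of length $N$. Number the times of one block $1,\dots,N$. Condition on all guesses before the block and on $Y_0=i$. It is enough to show that the mean error rate in the block is at least $c\psi_i$, and at least $(1-o(1))\psi_i$ under $(U)$. All estimates will be uniform in the rule and in the earlier guesses.

Let $P^\circ$ be the law of the guesses given that the class stays $i$. Let $P^{s,j}$ be their law given that the only change in the block is to $j$, at time $s$. As $N\eps\to0$, these events have probabilities $1-o(1)$ and $(1-o(1))p_{ij}$.

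Let $\phi_t(x)$ be the probability that $A_t\ne i$, given $X_t=x$ and the preceding guesses. This is a random test. Put
\[
\bar\phi(x)=\frac1N\sum_{t=1}^NE^\circ\phi_t(x),\qquad \alpha=E_i\bar\phi,\qquad\beta_j=E_j\bar\phi.
\]
Then $\alpha$ is the mean error rate under $P^\circ$.

Fix $0<\zeta\le1/2$. Call a time $t$ \emph{exceptional} if $A_t\ne i$ or if $E_j\phi_t>\zeta$ for some $j$. By absolute continuity, the second possibility forces $E_i\phi_t\ge c_\zeta$. So under $P^\circ$ there are on average at most $K\alpha N$ exceptional times, where $K=1+1/c_\zeta$.

Let $J=\{s,\dots,s+d-1\}$ with $s\le N-D$ and $d\le D$. The guesses before time $s$ have the same law under $P^\circ$ and $P^{s,j}$. Using $1-x\ge e^{-(1+\zeta)x}$ on $[0,\zeta]$, we obtain
\begin{align*}
P^{s,j}(A_t=i\text{ on }J)
&\ge E^\circ\Bigl[\mathbf 1\{A_t=i\text{ on }J\}\prod_{t\in J}(1-E_j\phi_t)\Bigr]\\
&\ge E^\circ\exp\Bigl(-(1+\zeta)\sum_{t\in J}E_j\phi_t\Bigr)-P^\circ(J\text{ contains an exceptional time}).
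\end{align*}
The event on the left implies an error at time $s+d-1$. Average over $s$, apply Jensen's inequality, and sum over $d$. This shows that the mean error rate in the block is at least $(1-o(1))\rho$, where
\[
\rho=\alpha+\sum_{j\ne i}p_{ij}\Sigma_j,\qquad
\Sigma_j=\sum_{d=1}^D\bigl(e^{-(1+2\zeta)d\beta_j}-2Kd\alpha\bigr)^+ .
\]

We may assume $\rho\le\psi_i$. Then $\alpha\le C\sqrt\eps$, and $\beta_j\to0$ by absolute continuity. Consequently
\begin{equation}\label{eq:sigma}
\Sigma_j\ge c_\zeta'/\max\{\beta_j,\sqrt\eps\}.
\end{equation}
If some $\beta_j$ with $j\ne i$ is at most $\sqrt\eps$, this gives $\rho\ge c\sqrt\eps$, and we use Remark \ref{rem:psi}(i). Otherwise $\rho\ge c(\alpha+\sum_{j\ne i}p_{ij}/\beta_j)$, and we use $\bar\phi$ in the definition of $\psi_i$. In both cases $\rho\ge c\psi_i$.

Under $(U)$ we have $\rho\le\psi_i=o(\sqrt\eps)$, so \eqref{eq:sigma} forces $\beta_j/\sqrt\eps\to\infty$. Hence $D\beta_j\to\infty$ and $\alpha/\beta_j\to0$. Keeping the terms with $d\le L/\beta_j$, for a fixed $L$, we find
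\[
\Sigma_j\ge\frac{1-e^{-L}-o(1)}{(1+2\zeta)\beta_j},\qquad\text{hence}\qquad
\rho\ge\frac{1-e^{-L}-o(1)}{1+2\zeta}\,\psi_i .
\]
Let $L\to\infty$ and $\zeta\to0$.
\end{proof}

For normal classes with a common covariance matrix, as used in the simulations of \cite{CIW}, the result is explicit.

\begin{corollary}
Let the $f_y$ be normal densities with a common covariance matrix. Let $\Delta_{ij}$ be the Mahalanobis distance between the means of $f_i$ and $f_j$, and let $\Delta=\min_{i\ne j}\Delta_{ij}$. Then, as $\eps\to0$,
\[
G_\infty\sim2\sqrt\eps\,\exp\Bigl(-\frac\Delta2\sqrt{\log(1/\eps)}\Bigr)\sum_{(i,j):\,\Delta_{ij}=\Delta}\pi_i\sqrt{g_{ij}} .
\]
\end{corollary}

\begin{proof}
Condition $(U)$ holds, so we have to evaluate $\Psi$. Fix $i$, and put $z=\sqrt{\log(1/\eps)}$ and $\lambda_j=e^{\Delta_{ij}z}$. We have $L_j:=f_j/f_i=\exp(\Delta_{ij}\xi_j-\Delta_{ij}^2/2)$, where $\xi_j$ is standard normal under $f_i$.

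Define $t_j$ by $P_i(\xi_j>t_j)=\sqrt{p_{ij}/\lambda_j}$. Then $t_j=z+\Delta_{ij}/2+o(1)$, so $L_j\ge(1-o(1))\lambda_j$ on $\{\xi_j>t_j\}$. The indicator of the union of these events gives
\[
\psi_i\le(2+o(1))\sum_{j\ne i}\sqrt{p_{ij}/\lambda_j}.
\]
Terms with $\Delta_{ij}>\Delta$ are negligible in $\Psi$.

For the converse let $J=\{j:\Delta_{ij}=\Delta\}$, $\lambda=e^{\Delta z}$, $L=\sum_{j\in J}L_j$ and $0<\zeta<1$. If $L>(1+2\zeta)\lambda$, there are two possibilities. The first is that $\max_{j\in J}L_j>(1+\zeta)\lambda$. This event contributes to $E_iL$ at most
\[
k\sum_{j\in J}P_j\bigl(L_j>(1+\zeta)\lambda\bigr)
\le k^2\exp\Bigl(-\frac12\Bigl(z-\frac\Delta2+\frac{\log(1+\zeta)}\Delta\Bigr)^2\Bigr)=o(\sqrt{\eps\lambda}).
\]
Otherwise $L\le2k\lambda$, and two of its terms exceed $\zeta\lambda/k$. For these $\xi_j+\xi_{j'}\ge2z-O(1)$. This sum has variance less than $4$, so the event has probability at most $\eps^{1/2+c}$ and also contributes $o(\sqrt{\eps\lambda})$. Hence, uniformly over all tests,
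\[
\sum_{j\in J}E_j\varphi=E_i(\varphi L)\le(1+2\zeta)\lambda E_i\varphi+o(\sqrt{\eps\lambda}).
\]
By the inequality of the arithmetic and geometric means,
\[
\psi_i\ge2\sum_{j\in J}\sqrt{\frac{p_{ij}}{(1+2\zeta)\lambda}}-o(\sqrt{\eps/\lambda}).
\]
Let $\zeta\to0$.
\end{proof}

\subsection*{Guesses against observations}

We return to the comparison raised in the Introduction. Let
\[
\mathcal C=\min_{i\ne j}\ \max_{0\le s\le1}\bigl(-\log E_i(f_j/f_i)^s\bigr)\in(0,\infty)
\]
be the smallest Chernoff information between two classes.

\begin{theorem}
Suppose that $E_i(f_j/f_i)^r<\infty$ for all $i,j$ and $r>1$. There is an $l_0$ such that, for every $0<\zeta<1$ and all sufficiently small $\eps$,
\begin{align*}
G_l<R_l&\qquad\text{if }\ l_0\le l\le(1-\zeta)\frac{\log(1/\eps)}{2\mathcal C},\\
G_l>R_l&\qquad\text{if }\ l\ge(1+\zeta)\frac{\log(1/\eps)}{2\mathcal C}.
\end{align*}
\end{theorem}

\begin{proof}
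Let $R_l^\circ$ be the Bayes risk for a constant class with prior $\pi$ and $l+1$ observations. Up to constant factors it equals the largest Bayes risk for a pair of classes. Chernoff's theorem \cite{Chernoff} therefore gives $\log R_l^\circ\sim-\mathcal Cl$. Distinguishing whether the class changes within the window, we get
\[
(1-C\eps)^lR_l^\circ\le R_l\le R_l^\circ+C\eps l.
\]

For $l_0\le l\le5\log_2\log(1/\eps)$ and large $l_0$, we have $R_l\ge e^{-2\mathcal Cl}$. This exceeds the upper bound of Theorem \ref{thm:many}. In the rest of the first range, $R_l\ge\eps^{(1-\zeta)/2+o(1)}$ by monotonicity, whereas $G_l\le C\sqrt\eps$ by Theorem \ref{thm:long}.

In the second range, $R_l\le\eps^{(1+\zeta)/2+o(1)}$ by monotonicity. Theorem \ref{thm:long} and Remark \ref{rem:psi}(ii) give $G_l\ge\eps^{1/2+o(1)}$.
\end{proof}

\section{Proofs for Section \ref{sec:short}}\label{sec:proofs}

We begin in the situation of Theorem \ref{thm:spread}. Put $\eta=p_{01}+p_{10}\in(0,1]$ and
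\[
\mu_y(w)=P(S_t=w\mid Y_t=y),\qquad \nu_y(w)=P(S_{t-1}=w\mid Y_t=y).
\]
By $(A)$ these four distributions have the same support. Conditioning on $Y_{t-1}$ gives
\begin{equation}\label{eq:refresh}
\nu_y=(1-\eta)\mu_y+\eta(\pi_0\mu_0+\pi_1\mu_1).
\end{equation}
For $x>0$ define the convex functions
\[
u_w(x)=\bigl(\mu_1(w)-x\mu_0(w)\bigr)^+,\qquad v_w(x)=\bigl(\nu_1(w)-x\nu_0(w)\bigr)^+ .
\]
We measure intervals on a logarithmic scale: the \emph{length} of $[x_0,x_1]$ is $\log_\Lambda(x_1/x_0)$.

A vertex $z$ of $B_{l-1}$ has the incoming edges $0z,1z$ and the outgoing edges $z0,z1$. For each set $O\subseteq\{z0,z1\}$,
\begin{equation}\label{eq:vertex}
\mu_y(O)=\sigma_y\nu_y(0z)+\tau_y\nu_y(1z),
\end{equation}
where $\sigma_y$ and $\tau_y$ are the probabilities, under $f_y$, of moving into $O$ from $0z$ and from $1z$. Each of the numbers $\sigma_y,1-\sigma_y,\tau_y,1-\tau_y$ changes by at most a factor $\Lambda$ when $y$ is changed. Put
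\[
\Gamma_z=u_{z0}+u_{z1}-v_{0z}-v_{1z}.
\]
Thus $\Gamma_z(x)>0$ means that the guess made at $z$ improves the likelihood ratio test with threshold $x$. The first lemma says that this happens only for a short range of thresholds.

\begin{lemma}\label{lem:local}
The set $\{x>0:\Gamma_z(x)>0\}$ is empty or an interval of length at most $4$.
\end{lemma}

\begin{proof}
The sum $u_{z0}(x)+u_{z1}(x)$ is the maximum of $\mu_1(O)-x\mu_0(O)$ over $O\subseteq\{z0,z1\}$. By \eqref{eq:vertex}, the empty set and the full set give at most $v_{0z}(x)+v_{1z}(x)$. So we may assume that both outgoing edges have positive mass. Let $O$ consist of the one with the larger ratio $r$. Then $\Gamma_z(x)>0$ if and only if
\begin{equation}\label{eq:gain}
\mu_1(O)-x\mu_0(O)>v_{0z}(x)+v_{1z}(x).
\end{equation}
The left side is affine and the right side is convex, so these $x$ form an interval.

If $\Lambda\nu_1(0z)\le x\nu_0(0z)$, then $\sigma_1\nu_1(0z)-x\sigma_0\nu_0(0z)\le0$. If $\nu_1(0z)\ge\Lambda x\nu_0(0z)$, then $(1-\sigma_1)\nu_1(0z)-x(1-\sigma_0)\nu_0(0z)\ge0$. In both cases
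\[
\sigma_1\nu_1(0z)-x\sigma_0\nu_0(0z)\le v_{0z}(x).
\]
The same applies to $1z$. Hence \eqref{eq:gain} can hold only within the union of two intervals of length $2$.
\end{proof}

\begin{lemma}\label{lem:front}
Let $0<x_0<x_1/\Lambda^2$, and let $\Phi$ be convex on $[x_0,x_1]$. If $\Phi+v_{0z}+v_{1z}<0$ at $x_0$ and at $x_1$, then
\[
\Phi+u_{z0}+u_{z1}<0\quad\text{on }[\Lambda x_0,\ x_1/\Lambda].
\]
\end{lemma}

\begin{proof}
We may replace $\Phi$ by its chord, which we write as $s_1-xs_0$. On the square $[0,1]^2$ define the affine functions
\[
h_y(\sigma,\tau)=s_y+\sigma\nu_y(0z)+\tau\nu_y(1z),\qquad U=x_0h_0-h_1,\qquad V=x_1h_0-h_1 .
\]
By hypothesis $U$ and $V$ are positive on the square. So they are nonnegative linear combinations of $1,\sigma,1-\sigma,\tau,1-\tau$.

Fix $O\subseteq\{z0,z1\}$, and let $U_y,V_y$ be the values of $U,V$ at the point $(\sigma_y,\tau_y)$ of \eqref{eq:vertex}. Then $V_1\le\Lambda V_0$ and $U_1\ge U_0/\Lambda$. Also
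\[
(x_1-x_0)h_0=V-U,\qquad (x_1-x_0)h_1=x_0V-x_1U.
\]
It follows that
\begin{align*}
(x_1-x_0)\bigl(\Phi(x)+\mu_1(O)-x\mu_0(O)\bigr)
&=x_0V_1-x_1U_1-x(V_0-U_0)\\
&\le(\Lambda x_0-x)V_0+(x-x_1/\Lambda)U_0 .
\end{align*}
This is negative on $[\Lambda x_0,x_1/\Lambda]$. Take the maximum over $O$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:spread}]
Let $F$ consist of the $Z_l$ edges of Remark \ref{rem:graph}(ii), a word with ratio $r_+$, and a word with ratio $r_-$. The other edges form no directed cycle. So we can number the vertices $1,\dots,N$, where $N=2^{l-1}$, in such a way that $w'<w''$ for every $w\notin F$. Here $w'$ and $w''$ are the numbers of the start and the end of $w$.

The number $1$ and the ratios of the words in $F$ cut $[r_-,r_+]$ into at most $|F|$ intervals, which we call \emph{gaps}. The functions $u_w$, $w\in F$, are affine on each gap. On a gap to the right of $1$ define, for $0\le z\le N$,
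\[
K_z=(1-\eta)\sum_{\substack{w\in F\\ w''>z}}u_w+\sum_{\substack{w\notin F\\ w'\le z<w''}}u_w
+\sum_{\substack{w\in F\\ w'\le z}}u_w-\sum_{w\in F}u_w .
\]
Since $F$ contains a word with ratio $r_+$, in the interior of the gap we have
\begin{equation}\label{eq:ends}
K_0=-\eta\sum_{w\in F}u_w<0,\qquad K_N=0 .
\end{equation}

In passing from $K_{z-1}$ to $K_z$, each of the two edges entering the vertex $z$ loses its term in the first or second sum. Each of the two edges leaving $z$ gains a term in the second or third sum. By \eqref{eq:refresh}, $v_w\le(1-\eta)u_w$ for $x\ge1$. Therefore
\begin{equation}\label{eq:step}
K_{z-1}\ge\Phi_z+v_{0z}+v_{1z},\qquad K_z=\Phi_z+u_{z0}+u_{z1},
\end{equation}
where $\Phi_z$ collects the remaining terms and is convex on the gap. In particular $K_z\le K_{z-1}+\Gamma_z$.

On a gap to the left of $1$ define $K_z$ in the same way, with negative parts in place of positive parts. Then $K_0<0$ in the interior, because $F$ contains a word with ratio $r_-$, and $K_N=0$. By \eqref{eq:refresh} we get \eqref{eq:step} with negative parts. The total mass entering $z$ equals the total mass leaving it, under either class. So changing back to positive parts alters $\Phi_z$ only by an affine function, and \eqref{eq:step} holds on these gaps too.

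From each gap of length greater than $15$, remove a piece of length $5$ at both ends. We shrink the resulting closed intervals in steps $z=1,\dots,N$. An interval is \emph{active} as long as its length exceeds $5$. At step $z$, each endpoint $x$ of an active interval with $\Gamma_z(x)>0$ is moved inwards by length $1$.

If an interval is active before step $z$, then $K_z<0$ at both its endpoints after that step. This follows by induction from \eqref{eq:ends} and \eqref{eq:step}. At an endpoint which stays we use $K_z\le K_{z-1}+\Gamma_z$, and at one which moves we use Lemma \ref{lem:front}. Since $K_N=0$, every interval must cease to be active.

Distinct endpoints of active intervals are more than $4$ apart, whether they lie in one gap or in two. By Lemma \ref{lem:local}, each step therefore moves at most one endpoint altogether. A gap of length $L$ requires at least $L-15$ moves. Summing over the gaps gives
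\[
\log_\Lambda(r_+/r_-)\le N+15|F|\le2^{l-1}+15(Z_l+2).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:slow}]
Let $Q_y$ be the transition matrix of the automaton under $f_y$. Let $c_y$ be a function of the state with values in $[0,1]$, and let $\bar c_y$ be its stationary mean under $Q_y$. Let $V_y(s)$ be the mean sum of $c_y-\bar c_y$ over the states visited before $o_y$, starting from $s$. Then $|V_y|\le H_y$ and $c_y-\bar c_y=V_y-Q_yV_y$. Under any stationary distribution of $(Y_t,S_t)$,
\begin{align*}
Ec_{Y_{t+1}}(S_t)-\sum_y\pi_y\bar c_y
&=E\bigl[V_{Y_{t+1}}(S_t)-V_{Y_t}(S_t)\bigr]\\
&=\sum_{i\ne j}\pi_ip_{ij}E\bigl[V_j(S_t)-V_i(S_t)\mid Y_t=i\bigr]\\
&\le\sum_{i\ne j}\pi_ip_{ij}H_j(o_i)+C\eps H\,P(S_t\ne o_{Y_t}).
\end{align*}
The last line is at most $C\eps H$. The choice $c_y(s)=\mathbf 1\{s\ne o_y\}$, together with $P(Y_{t+1}\ne Y_t)\le C\eps$, now gives
\[
P(S_t\ne o_{Y_t})\le\max_y\bar e_y+C\eps H.
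\]
Both assertions follow by taking for $c_y(s)$ the probability, under $f_y$, of a wrong guess from the state $s$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ramps}]
Let $k=2$. A primitive polynomial of degree $l-1$ over the field with two elements generates a periodic sequence in which every nonzero word of length $l-1$ occurs once per period \cite{Golomb}. This is a cycle of $B_{l-1}$ through all vertices except $0^{l-1}$, and we take it as the track. Complementing all letters gives a second cycle, through all vertices except $1^{l-1}$.

The polynomial is irreducible, so it has an odd number of terms. Hence every edge of the track satisfies the linear recursion and every edge of the second cycle violates it. So the cycles are edge-disjoint. Neither contains a loop.

Ramp $0$ follows the second cycle from $0^{l-2}1$ to $0^{l-1}$, which takes $2^{l-1}-2$ edges, and then takes the loop $0^l$. Ramp $1$ is the loop $1^l$.

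Let $k\ge3$ and $m=l-2$, and identify $M$ with the integers modulo $k$. We use a connectivity property from \cite{BH} and the difference map of Lempel \cite{Lempel}. A de Bruijn sequence gives a Hamiltonian cycle of $B_m$. The last letters of its edges add up to $k^{m-1}\cdot k(k-1)/2\equiv0$. Inserting the loop $1^{m+1}$ gives a closed trail $\mathcal H$ for which this sum is $1$.

For each $z\in M^{m-1}$, the edges from the vertices $az$ to the vertices $zb$ form a complete bipartite graph. The Hamiltonian cycle uses a perfect matching of it. As $k\ge3$, the bipartite graph remains connected without this matching. So $B_m$ remains weakly connected when we remove $\mathcal H$ and the loop $0^{m+1}$. In-degrees and out-degrees remain equal, so there is an Euler tour from $0^m$ to $0^m$, with $(k-1)k^m-2$ edges. Append the loop $0^{m+1}$, and let $\mathcal E$ be the trail formed by the last $k^m$ edges.

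The map $(a_1,\dots,a_r)\mapsto(a_2-a_1,\dots,a_r-a_{r-1})$ is a $k$-fold covering of $B_m$ by $B_{l-1}$. Following a lift once around $\mathcal H$ adds $1$ to all letters. Hence the lifts of $\mathcal H$ join to a single closed trail through all vertices, which is the track. Ramp $j$ is the lift of $\mathcal E$ which ends with $j^l$. The ramps are translates of one another, so they start at distinct vertices. They share no edge with each other or with the track.
\end{proof}

\end{document}
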